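# ON THE GENERAL CONVERGENCE OF NEWTON-LIKE METHODS WHICH RECALL OLD ITERATES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Potra [8] studied the iterative procedures

$$Fx_n+\delta F(x_{p_n},x_{q_n})(x_{n+1}-x_n)=0,\qquad n=0,1,2,\ldots \tag{1}$$

where $\delta F$ approximates $F'$ and the indices are arbitrary, subject to $q_0=-1$, $0\le p_n\le n$ and $-1\le q_n\le p_n$. He proved that one condition of Kantorovich type makes all these procedures converge. Thus, close to a root, the indices affect only the speed. We ask what they can do far from a root. *Can the indices be fixed in advance, without looking at the equation, so that (1) converges from almost everywhere?*

We consider one complex equation $f(x)=0$, with the divided difference as $\delta F$ and with $p_n=n$:

$$x_{n+1}=x_n-\frac{f(x_n)}{f[x_n,x_{q_n}]},\qquad n=0,1,2,\ldots \tag{2}$$

We call $(q_n)$ a schedule. The choices $q_n=n$ and $q_n=n-1$ give Newton's method and the secant method.

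Following Smale [11], a method is called generally convergent in degree $d$ if it converges to a root for an open set of full measure of polynomials of degree $d$ and starting data. McMullen [7] proved that for $d\ge4$ this cannot be achieved by iterating a rational map which depends rationally on the coefficients. The secant method also fails on open sets of starting pairs (see [1], [3]). The Weierstrass and Ehrlich–Aberth methods are not generally convergent either [9], [4].

The positive results known to us add something to the iteration: complex conjugation [10], a large set of starting points [5], or a damping factor. The closest to ours is that of Sumi [12]. If Newton's correction is multiplied by a random number from a suitable disc, then the iterates converge almost surely to a root from every non-critical starting point. The rate is linear.

We shall prove that the freedom already present in (1) is enough, and that it costs nothing in the order of convergence. Fix $k\in\{0,1\}$ and choose the indices $q_n$, $n\ge1$, independently, with

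$$P(q_n=j)=\frac{2^{-j-2}}{\log(n+2)}\quad(-1\le j\le n-2),\qquad q_n=n-k\ \text{ otherwise}. \tag{3}$$

This is Newton's method ($k=0$) or the secant method ($k=1$), except that on a set of steps of density zero the secant is drawn through an old iterate. *Almost every schedule obtained in this way is generally convergent in all degrees $d\ge 2$, with R-order at least $2$ for $k=0$ and at least $(1+\sqrt5)/2$ for $k=1$.* For $k=1$ each step needs one new value of $f$, and no derivative unless two iterates coincide.

The difficulty is that old iterates supply no outside noise. All schedules might conceivably be caught in one trap, and this does happen if only old derivatives are used (Proposition 4.5). In Section 3 we show that secants admit no such trap: a compact set of at least two points which is closed under the secant step contains a zero. Here $f$ need only be continuous. In Section 4 we deduce the convergence theorems. As in [12], we first locate a root in the limit set and then show that it captures the sequence.

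Our results concern a single complex equation. The procedure stores all its iterates, and we give no bound for the number of steps which precede the fast convergence.

## 2. Notation

We write $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$. Divided differences are denoted by $f[x,y]$ and $f[x,y,z]$, with $f[x,x]=f'(x)$ when this derivative exists. The procedure (2) *breaks down* if a denominator is zero or undefined. We put

$$s(x,y)=x-\frac{f(x)}{f[x,y]}=y-\frac{f(y)}{f[x,y]}, \tag{4}$$

so that (2) reads $x_{n+1}=s(x_n,x_{q_n})$. If $x\ne y$ and $f(x)=f(y)\neq0$, we set $s(x,y)=\infty$. For continuous $f$, the map $s$ is continuous into $\hat{\mathbb C}$ at each pair $x\ne y$ where $f(x)$ and $f(y)$ are not both zero.

Let $f$ be a polynomial of degree at least 2 with simple roots. A straight line is called *exceptional* if $f$ has no zero and has constant argument on it. An example is the real axis for $x^2+1$. Such a line is an axis of symmetry of the set of roots, so there are only finitely many. If $x_{-1}$ and $x_0$ lie on an exceptional line, then so do all the iterates, and no schedule converges to a root.

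A random schedule, with $q_0=-1$ and $-1\le q_n\le n$, is *admissible* if the $q_n$ are independent and, for some $k\in\{0,1\}$,

$$P(q_n=n-k)\to1,\qquad P(q_n=j)=n^{-o(1)}\ \text{ for each fixed } j\ge-1. \tag{5}$$

The schedule (3) is admissible. Step $n$ is called *ordinary* if $q_n=n-k$. We put $\rho=2$ if $k=0$ and $\rho=(1+\sqrt5)/2$ if $k=1$. Convergence to $\alpha$ has *R-order at least* $\rho$ if, for each $\sigma\in(1,\rho)$, we have $|x_n-\alpha|\le\exp(-\sigma^n)$ for all large $n$.

Let $\mathcal F_n$ be the $\sigma$-algebra generated by $q_0,\dots,q_{n-1}$. We shall use the conditional Borel–Cantelli lemma in the following form (see [2]). If $(\mathcal G_n)$ is a filtration and $X_n\in[0,1]$ is $\mathcal G_{n+1}$-measurable, then almost surely the series $\sum X_n$ and $\sum E(X_n\mid\mathcal G_n)$ converge or diverge together.

## 3. Invariant sets

**3.1. Theorem.** *Let $K\subset\mathbb C$ be a compact set with at least two points, and let $f:K\to\mathbb C$ be continuous. Suppose that $s(x,y)\in K$ for all distinct $x,y\in K$ at which $f$ does not vanish. Then $f$ has a zero in $K$.*

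For a real function which changes sign on $K\subset\mathbb R$ this is the principle of the Regula Falsi: take the closest pair of points with opposite signs. In the plane we replace the gap between such points by a disc whose interior misses $K$. The next lemma describes what happens on the boundary of the disc. Its first step, the summation of pairwise inequalities, is familiar from the usual proof of Kirszbraun's theorem [6].

**3.2. Lemma.** *Let $a,b$ be independent linear forms on $\mathbb C^2$. Let $N\subset\mathbb C^2$ be a compact set of nonzero vectors, pairwise independent over $\mathbb C$, on which $|a|=|b|$. Suppose that, for distinct $u,v\in N$, either $|a(u-v)|>|b(u-v)|$ or $u-v$ is a complex multiple of an element of $N$. Then $0$ is not in the convex hull of $b(N)$.*

*Proof.* Consider on $\mathbb C^2=\mathbb R^4$ the nondegenerate symmetric real bilinear form

$$Q(u,v)=\operatorname{Re}\big(a(u)\overline{a(v)}-b(u)\overline{b(v)}\big).$$

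For $u,v\in N$ we have $Q(u,u)=Q(v,v)=0$ and $Q(u-v,u-v)\ge0$. Hence $Q(u,v)\le0$.

Suppose that $\sum\lambda_ib(v_i)=0$, with distinct $v_i\in N$ and $\lambda_i>0$. Put $m=\sum\lambda_iv_i$. Then $b(m)=0$ and $|a(m)|^2=Q(m,m)\le0$, so $m=0$. In particular there are at least two vectors $v_i$. For every $u\in N$ we have $\sum\lambda_iQ(u,v_i)=0$, and therefore $Q(u,v_i)=0$ for each $i$.

Let $\Pi$ be the real plane spanned by $v_1$ and $v_2$. Its $Q$-orthogonal complement has dimension two and contains $\Pi$, so it equals $\Pi$. Thus $N\subset\Pi$, and $Q$ vanishes on $\Pi$. It follows that, for distinct $u,v\in N$, the vector $u-v$ is a complex multiple of some $w\in N$. The multiplier is real, because both vectors have real coordinates in the complex basis $v_1,v_2$.

Choose $u,v\in N$ for which the angle between $u$ and $-v$ in $\Pi$ is smallest. This angle lies strictly between $0$ and $\pi$, so $u\ne v$, and $u-v$ points strictly inside it. If $u-v$ has the direction of $w\in N$, then the pair $(w,v)$ gives a smaller angle. If it has the direction of $-w$, then the pair $(u,w)$ does. This is a contradiction. ∎

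*Proof of Theorem 3.1.* Suppose that $f$ has no zero in $K$. Put

$$v(x)=\frac{1}{f(x)}\,(x,1)\in\mathbb C^2 .$$

The set $\Sigma=v(K)$ is compact and its elements are pairwise independent. For $x\neq y$ a direct computation gives

$$v(x)-v(y)=\begin{cases}\dfrac{f(y)-f(x)}{f(x)f(y)}\,\big(s(x,y),1\big)&\text{if }f(x)\ne f(y),\\[2mm] \dfrac{x-y}{f(x)}\,(1,0)&\text{if }f(x)=f(y).\end{cases} \tag{6}$$

By hypothesis only the first case occurs, and every difference of elements of $\Sigma$ is a multiple of an element of $\Sigma$.

For a unit vector $\zeta\in\mathbb C^2$, let $\mu$ be the maximum of $|\langle v,\zeta\rangle|/\|v\|$ on $\Sigma$, and let $N(\zeta)$ be the set where it is attained. Since $K$ has at least two points, $\mu>0$. We claim that

$$0\notin\operatorname{conv}\{\langle v,\zeta\rangle;\ v\in N(\zeta)\}. \tag{7}$$

If $\mu=1$, then $N(\zeta)$ is a single vector and (7) is clear. Otherwise choose a unit vector $\zeta'\perp\zeta$ and put

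$$a=\mu(1-\mu^2)^{-1/2}\langle\cdot,\zeta'\rangle,\qquad b=\langle\cdot,\zeta\rangle .$$

Then $|a|\ge|b|$ on $\Sigma$, with equality exactly on $N(\zeta)$. So Lemma 3.2 applies and gives (7).

By (7) there is a number $c$ with $\operatorname{Re}(c\langle v,\zeta\rangle)>0$ for all $v\in N(\zeta)$. If $\zeta_i\to\zeta$ and $v_i\in N(\zeta_i)$, then every limit point of $(v_i)$ belongs to $N(\zeta)$. Hence the same $c$ serves for all unit vectors near $\zeta$. A partition of unity now gives a continuous function $c:S^3\to\mathbb C$ such that

$$\operatorname{Re}\big(c(\zeta)\langle v,\zeta\rangle\big)>0,\qquad v\in N(\zeta).$$

Since $N(-\zeta)=N(\zeta)$, the function $c(\zeta)-c(-\zeta)$ satisfies the same inequality. It is therefore an odd continuous map of $S^3$ into $\mathbb C$ without zeros. This contradicts the Borsuk–Ulam theorem. ∎

Unbounded invariant sets need not contain a zero, as exceptional lines show. The same argument still gives some information about them.

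**3.3. Proposition.** *Let $K\subset\mathbb C$ be closed and let $f:K\to\mathbb C\setminus\{0\}$ be continuous. If $s(x,y)\in K\cup\{\infty\}$ for all distinct $x,y\in K$, then $f$ has winding number zero along every closed curve in $K$.*

*Proof.* For $z\in\mathbb C$ let $M(z)$ be the set of points of $K$ nearest to $z$. If $r=\operatorname{dist}(z,K)>0$, take

$$a(w_1,w_2)=(w_1-zw_2)/r,\qquad b(w_1,w_2)=w_2,\qquad N=v(M(z)).$$

We have $|a|\ge|b|$ on $v(K)$, with equality exactly on $N$, and $|a|>|b|$ at $(1,0)$. By (6), Lemma 3.2 applies. Hence $0\notin\operatorname{conv}\{1/f(x);\ x\in M(z)\}$. For $z\in K$ this is trivial.

As before, we obtain a continuous function $c:\mathbb C\to\mathbb C$ with $\operatorname{Re}(c(z)/f(x))>0$ for $x\in M(z)$. It has no zeros in the plane, so its winding number along any closed curve is zero. Since $\operatorname{Re}(c/f)>0$ on $K$, the same holds for $f$ along curves in $K$. ∎

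**3.4. Theorem.** *Let $f$ be a polynomial of degree $d\ge2$ with simple roots. Let $K\subset\mathbb C$ be a closed unbounded set containing no root, such that $s(x,y)\in K\cup\{\infty\}$ for all distinct $x,y\in K$. Then $K$ is contained in an exceptional line.*

*Proof.* The map $s$ commutes with affine changes of variable and is unchanged when $f$ is multiplied by a constant. So we may assume that $f(x)=x^d+O(|x|^{d-2})$.

Choose $y_i\in K$ with $y_i\to\infty$ and $y_i/|y_i|\to\nu$. Then $h_i=y_i/f(y_i)\to0$ and $h_i/|h_i|\to\omega=\nu^{1-d}$. Uniformly on bounded sets,

$$s(x,y_i)=x-h_if(x)\,\frac{1-x/y_i}{1-f(x)/f(y_i)}=x-|h_i|\big(\omega f(x)+o(1)\big).$$

This is a consistent one-step method, with step $|h_i|$, for the differential equation

$$\dot x=-\omega f(x). \tag{8}$$

Since $K$ is closed, every solution of (8) starting in $K$ remains in $K$ for as long as it exists in forward time.

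We show next that $K$ has area zero. Near infinity $1/f$ has a single-valued primitive $T$ with $T(\infty)=0$, and $dT/dt=-\omega$ along solutions. A solution which ceases to exist in finite time tends to infinity, so it eventually lies in the null set $\{T\in\omega\mathbb R\}$. Taking preimages of this set under the flow at rational times, we see that the initial points of such solutions form a null set.

The flow $\phi_t$ of (8) satisfies $\phi_t'(x)=f(\phi_t(x))/f(x)$, so it preserves the measure $|f|^{-2}\,dA$. This measure is finite on $K$. If $K$ had positive area, Poincaré's recurrence theorem would give a recurrent trajectory in $K$. By Poincaré–Bendixson theory, a recurrent trajectory in the plane which is not an equilibrium is periodic. It would thus be a Jordan curve along which the tangent field $-\omega f$ has winding number $\pm1$. This contradicts Proposition 3.3.

Let $d=2$. By (8), $K$ has no isolated points, so Newton's map $x\mapsto s(x,x)$ sends $K$ into $K\cup\{\infty\}$. Newton's method for a quadratic converges to a root from every point off the perpendicular bisector of the roots. Hence $K$ lies on this bisector, which is an exceptional line.

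Let $d\ge3$. Take $x,y\in K$ with $f(x)\ne f(y)$. For small $t,\tau\ge0$ the point $s(\phi_t(x),\phi_\tau(y))$ belongs to $K$. By (4), its partial derivatives at $t=\tau=0$ are

$$-\omega\,\frac{f(x)f(y)}{f[x,y]^2}\,f[x,x,y]\qquad\text{and}\qquad-\omega\,\frac{f(x)f(y)}{f[x,y]^2}\,f[x,y,y].$$

As $K$ has area zero, they are linearly dependent over $\mathbb R$. For fixed $x$ and $y\to\infty$ we have

$$f[x,x,y]=y^{d-2}+2xy^{d-3}+O(|y|^{d-4}),$$

$$f[x,y,y]=(d-1)y^{d-2}+(d-2)xy^{d-3}+O(|y|^{d-4}).$$

Consequently

$$(d-1)\frac{f[x,x,y]}{f[x,y,y]}=1+\frac{d}{d-1}\cdot\frac xy+O(|y|^{-2}).$$

The left side is real for $y=y_i$ and large $i$. Multiplying the imaginary part by $|y_i|$ and passing to the limit, we get $\operatorname{Im}(x/\nu)=0$. Thus $K\subset\nu\mathbb R$.

Since $K$ contains an arc of a trajectory, $\omega f/\nu$ is real on a segment of this line, and hence on all of it. After a rotation and a rescaling of $f$, we may assume that $K\subset\mathbb R$ and that $f$ is real. A trajectory in $K$ is monotone and has no finite limit, because such a limit would be a root. So $K$ contains a half-line, say $[a,\infty)$, on which we may assume $f>0$.

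Suppose that there is a smallest such $a$. For large $y$ the points $s(a,y)\in K$ depend continuously on $y$, are less than $a$, and tend to $a$. They fill an interval $(a-\varepsilon,a)$, which is impossible. Therefore $K=\mathbb R$, and this line is exceptional. ∎

## 4. Global convergence

**4.1. Theorem.** *Let $(q_n)$ be an admissible random schedule, let $f:\mathbb C\to\mathbb C$, and let $x_{-1},x_0\in\mathbb C$.*

*1°. If $f$ is continuous, then almost surely the procedure (2) breaks down, or $(x_n)$ is unbounded, or a zero of $f$ is a limit point of $(x_n)$.*

*2°. If $f$ is entire and its zeros are simple, then almost surely the procedure breaks down, or $(x_n)$ is unbounded, or $(x_n)$ converges to a zero with R-order at least $\rho$.*

*3°. If $f$ is a polynomial of degree at least 2 with simple roots, and $x_{-1},x_0$ do not lie on a common exceptional line, then almost surely the procedure breaks down or converges to a root with R-order at least $\rho$. Moreover, no schedule breaks down if $(x_{-1},x_0)$ lies outside a countable union of algebraic curves depending only on $f$.*

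We need two lemmas. Call a set $A$ of positive integers *thick* if $\sum_{n\in A}n^{-\delta}=\infty$ for every $\delta<1$. A translate of a thick set is thick. If a finite union is thick, then so is one of its members. When there is no breakdown, let $L$ be the set of those $z\in\hat{\mathbb C}$ for which every neighbourhood of $z$ contains $x_n$ for a thick set of $n$. This set is closed, and it is nonempty by compactness.

**4.2. Lemma.** *Let $f$ be continuous. Almost surely, if there is no breakdown, then $L$ contains $\infty$ or a zero of $f$. Under the hypotheses of 3° it contains a zero.*

*Proof.* If some $x_n$ is a zero, then the sequence is eventually equal to it. So assume that no iterate is a zero.

Fix $j\geq-1$ and an open set $U$ from a countable base of $\hat{\mathbb C}$. Put $A=\{n;\ x_n\in U\}$. The event $\{n\in A\}$ belongs to $\mathcal F_n$. By the conditional Borel–Cantelli lemma, almost surely, for all rational $\delta\in(0,1)$, the series

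$$\sum_{n\in A,\ q_n=j}n^{-\delta}\qquad\text{and}\qquad\sum_{n\in A}n^{-\delta}P(q_n=j)$$

diverge together. In view of (5), if $A$ is thick, then so is $\{n\in A;\ q_n=j\}$. Almost surely this holds for all $j$ and $U$, and then

$$z\in L\ \text{ and }\ s(\cdot,x_j)\text{ continuous at }z\quad\Longrightarrow\quad s(z,x_j)\in L. \tag{9}$$

Suppose that $L$ contains no zero, and put $K=L\cap\mathbb C$. Every point of $K$ is a limit of iterates, so (9) gives $s(x,y)\in L$ for all distinct $x,y\in K$.

If $\infty\notin L$, then $K$ is compact and nonempty. Given $x\in K$, one of the distinct points $x_0,x_1$, say $x_j$, differs from $x$. Then $s(x,x_j)$ is a second point of $K$. This contradicts Theorem 3.1, so $\infty\in L$.

If $f$ is a polynomial of degree at least 2, then $s(z,x_j)\to x_j$ as $z\to\infty$. By (9), $K$ contains all the points $x_j$, and in particular it is unbounded. For simple roots, Theorem 3.4 shows that $x_{-1}$ and $x_0$ lie on an exceptional line. ∎

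A visit near a zero does not yet imply convergence, because a recalled iterate lying very close to another zero can throw the sequence far away. We now measure this effect.

Let $f$ be entire with simple zeros. Let $\Omega$ be a closed disc which contains a zero and has none on its boundary. In case 3° we take $\Omega=\mathbb C$ instead. For a zero $\alpha\in\Omega$ we have the identity

$$s(x,y)-\alpha=(x-\alpha)(y-\alpha)\,\frac{f[x,y,\alpha]}{f[x,y]}.$$

Choose $r>0$ so small that the discs $D_\alpha=\{|x-\alpha|<r\}$ are disjoint and contained in $\Omega$, and that $f[x,y]\ne0$ and $|f[x,y,\alpha]/f[x,y]|\le1/r$ for $x,y\in D_\alpha$. Define the *depth* of a point by $\ell(x)=\log(r/|x-\alpha|)\in(0,\infty]$ if $x\in D_\alpha$, and by $\ell(x)=0$ outside these discs. Then

$$x,y\in D_\alpha\quad\Longrightarrow\quad s(x,y)\in D_\alpha,\quad \ell(s(x,y))\ge\ell(x)+\ell(y). \tag{10}$$

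Further, there is a constant $B\ge1$ such that, for $x\in D_\alpha$ and $y\in\Omega$ with $f(y)\ne0$,

$$\ell(x)\ge\ell(y)+B\quad\Longrightarrow\quad s(x,y)\in D_\alpha,\quad\ell(s(x,y))\ge\ell(x)-\ell(y)-B+1. \tag{11}$$

Indeed, for some constant $C$ we have

$$|f(x)|\le Ce^{-\ell(x)},\qquad |f(y)|\ge C^{-1}(1+|y|)e^{-\ell(y)}.$$

If $B$ is large, then $|f(x)|\le|f(y)|/2$. Hence

$$|s(x,y)-\alpha|\le|x-\alpha|+\frac{2|f(x)|\,|x-y|}{|f(y)|}\le C're^{\ell(y)-\ell(x)},$$

with $C'$ independent of $B$. It suffices to require also $B\ge1+\log C'$.

We write $\ell_n=\ell(x_n)$ and $u_n=\min(\ell_{n-1},\ell_n)$. A schedule is called *calm from* $m$ if, for every $t\ge1$, at most $t/5$ of the steps $m,\dots,m+t-1$ are not ordinary.

**4.3. Lemma.** *Let $x_j\in\Omega$ for $j\le m$, and let $x_{m-1},x_m\in D_\alpha$. Suppose that, for some finite $W\ge B$, we have $u_m\ge4W$, and that every $x_j\notin D_\alpha$ with $j\le m$ has depth at most $W-B$. If the schedule is calm from $m$, then there is no later breakdown and $x_n\to\alpha$. If, in addition, the non-ordinary steps have density zero, then the R-order is at least $\rho$.*

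*Proof.* Suppose that $x_{m-1},\dots,x_n\in D_\alpha$ and $u_n\ge2W$. Whatever $q_n$ is, (10) or (11) shows that $x_{n+1}$ is defined, lies in $D_\alpha$, and satisfies $\ell_{n+1}\ge\ell_n-W$. Hence

$$u_{n+1}\ge u_n/2\ge\rho^{-2}u_n.$$

If the steps $n,\dots,n+i-1$ are ordinary, then (10) gives by induction

$$\ell_{n+i}\ge\rho^{\,i}u_n,\qquad u_{n+i}\ge\rho^{\,i-1}u_n. \tag{12}$$

Let $b(t)$ be the number of non-ordinary steps among $m,\dots,m+t-1$. The other $t-b(t)$ steps form at most $b(t)+1$ runs. So, as long as $u_n\geq 2W$ at the preceding steps,

$$u_{m+t}\ge\rho^{\,t-1-4b(t)}\,u_m. \tag{13}$$

Since $b(t)\le t/5$ and $\rho\le2$, the right side is at least $2W$. By induction (13) holds for all $t$, and both assertions follow. ∎

*Proof of Theorem 4.1.* Part 1° follows from Lemma 4.2.

Put $\varepsilon_m=\sup_{n\ge m}P(q_n\ne n-k)$, so that $\varepsilon_m\to0$. By the strong law of large numbers, the non-ordinary steps almost surely have density zero. Also

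$$P(\text{the schedule is not calm from }m)\le\sum_{t\ge1}2^t\varepsilon_m^{t/5}\to0. \tag{14}$$

Let $E$ be the event that there is no breakdown, all iterates lie in $\Omega$, none of them is a zero, and $L$ contains a zero. We shall prove that, almost surely on $E$, the sequence converges to a zero with R-order at least $\rho$. By Lemma 4.2 this gives the convergence statement in 3°. It also gives 2°, on letting $\Omega$ run through an increasing sequence of discs which exhausts the plane. We may assume that $x_0\in\Omega$ and $f(x_0)\ne0$.

First we show that, almost surely on $E$,

$$\sup_n\,(\ell_n-Bn)=\infty. \tag{15}$$

Let $A$ be the set of $n\ge1$ for which $x_n$ is defined and $\ell_n\ge\ell_0+B$. On $E$ this set is thick. Put $i_n=\lceil5\log n\rceil$. Let $E_n$ be the event that $q_n=0$ and the next $i_n$ steps are ordinary. If $n\in A$ and $E_n$ occurs, then (11) shows that $x_n$ and $x_{n+1}$ lie in the same disc and that $u_{n+1}\ge1$. By (12),

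$$\ell_{n+1+i_n}\ge\rho^{\,i_n}\ge n^2.$$

So it is enough to prove that $E_n$ occurs for infinitely many $n\in A$.

By (5), we have $P(E_n)\ge P(q_n=0)(1-\varepsilon_n)^{i_n}=n^{-o(1)}$. In particular $P(E_n)\ge(i_n+1)n^{-1/2}$ for large $n$. Define stopping times by letting $n_1=\min A$, and letting $n_{l+1}$ be the first element of $A$ greater than $n_l+i_{n_l}$. The event $E_{n_l}$ is determined by time $n_{l+1}$. Its conditional probability at time $n_l$ is the value of $P(E_n)$ at $n=n_l$. On $E$ the sum of these conditional probabilities diverges, because

$$\sum_l(i_{n_l}+1)\,n_l^{-1/2}\ge\sum_{n\in A}n^{-1/2}=\infty.$$

The conditional Borel–Cantelli lemma now gives (15).

Call $n$ a *record* if $x_{-1},\dots,x_n$ are defined, lie in $\Omega$, are not zeros, and satisfy

$$\ell_n-Bn\ge\ell_j-Bj,\qquad -1\le j<n.$$

This event belongs to $\mathcal F_n$. By (15), there are almost surely infinitely many records on $E$.

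At a record, put $W=\ell_n$. Then $W\ge B$, the point $x_n$ lies in some $D_\alpha$, and all earlier iterates have depth at most $W-B$. Let $H_n$ be the event that the steps $n,\dots,n+6$ are ordinary and the schedule is calm from $n+7$. On $H_n$ we have $x_{n+1}\in D_\alpha$, by (10) if $k=0$ and by (11) if $k=1$. In both cases (10) then shows that $x_{n+2},\dots,x_{n+7}$ lie in $D_\alpha$, with depths at least

$$W,\ W,\ 2W,\ 3W,\ 5W,\ 8W.$$

Thus Lemma 4.3 applies with $m=n+7$.

Let $G$ be the event that the procedure converges to a zero with R-order at least $\rho$. Since $H_n$ is independent of $\mathcal F_n$, we have $P(G\mid\mathcal F_n)\ge P(H_n)$ at every record. By (5) and (14), $P(H_n)\to1$. By Lévy's zero-one law, $P(G\mid\mathcal F_n)$ tends almost surely to the indicator of $G$. Hence $G$ holds almost surely on $E$.

It remains to prove the last assertion of 3°. For a fixed finite part of a schedule, the iterates and the denominators in (2) are rational functions of $(x_{-1},x_0)$. No denominator vanishes identically, because (10) excludes breakdown for $x_{-1},x_0\in D_\alpha$. There are only countably many finite parts of schedules, and the assertion follows. ∎

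The random choice need be made only once.

**4.4. Corollary.** *Almost every realization of an admissible random schedule has the following property. For every $d\ge2$ there is an open set of full measure of triples $(f,x_{-1},x_0)$, with $f$ monic of degree $d$, for which (2) converges to a root with R-order at least $\rho$.*

*Proof.* Almost every $f$ has simple roots, and for such $f$ the starting pairs excluded in 3° form a null set. By Fubini's theorem, almost every schedule gives convergence to a root for almost every triple, in every degree. By (14), almost every schedule is calm from infinitely many $m$. Almost surely its non-ordinary steps also have density zero. Fix a schedule with these three properties.

Consider a triple for which $f$ has simple roots and (2) converges to a root $\alpha$. Only finitely many iterates lie outside $D_\alpha$, and none of them is a root. Hence we can choose $W$, and then $m$, so that the schedule is calm from $m$ and the depth conditions of Lemma 4.3 hold with strict inequalities.

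The constants $r$ and $B$ can be chosen uniformly for polynomials near $f$. The roots and the points $x_{-1},\dots,x_m$ depend continuously on the triple. So Lemma 4.3 applies to all nearby triples, which proves the corollary. ∎

Finally we show that divided differences between distinct iterates are essential. No choice of old derivatives can replace them, even a choice which depends on $f$ and on the starting points. The polynomial below is a well-known example of an attracting cycle of Newton's method, usually attributed to Barna.

**4.5. Proposition.** *There is a nonempty open set of triples $(f,x_{-1},x_0)$, with $f$ of degree five, for which no procedure (1) with $F=f$, $\delta F(x,y)=f[x,y]$ and $p_n=q_n$ for $n\ge1$ has a root of $f$ as a limit point.*

*Proof.* The polynomial $f(x)=3x^5-10x^3+23x$ satisfies

$$f(\pm1)=\pm16,\qquad f'(\pm1)=8,\qquad f''(\pm1)=0.$$

Put $g(x,y,z)=x-f(x)/f[y,z]$. At each point $(e,e',e')$ with $e,e'\in\{1,-1\}$, the function $g$ takes the value $-e$, and its three first partial derivatives vanish. Let $V_e$ be the closed disc with centre $e$ and a sufficiently small radius. Then $g$ maps $V_e\times V_{e'}\times V_{e'}$ into the interior of $V_{-e}$, and $f$ has no zero in $V_1\cup V_{-1}$. Both facts persist under small perturbations of $f$. If $x_{-1},x_0\in V_1$, the iterates therefore alternate between $V_1$ and $V_{-1}$ for every choice of the indices. ∎
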